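# A Short Proof That Option Menus Are Optimal under Customer Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with commitment power faces a risk-neutral customer who privately searches for outside alternatives over a finite horizon. Suppose that the search outcomes are independent of his valuation, that his recall function is nonnegative, and that his valuation has a continuous positive density and an increasing failure rate. Hu and Xiao (2025) proved that a menu of American options then maximizes revenue among all dynamic mechanisms. We give a short, self-contained proof of their theorem, with the same deposits, strike prices and revenue. In any mechanism, an entire strategy of the customer is summarized by three numbers, so the static argument of Myerson (1981) bounds the revenue. One integral inequality then shows that the menu is incentive compatible, and the bound holds with equality. No revelation principle or relaxed dynamic program is needed.

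*Key words:* customer search; dynamic mechanism design; option contracts; virtual valuation

## 1. Introduction

A customer who is considering a car or an apartment often wants to look elsewhere before deciding. The seller sees neither what her product is worth to him nor what he finds. She could make an exploding offer, raise the price over time, take a deposit, or ask for reports on his search and respond with lotteries.

Hu and Xiao (2025, Theorem 1) showed that deposits suffice when the search outcomes are independent of the customer's valuation and the valuation has an increasing failure rate. The seller offers a menu of American options, each consisting of a non-refundable deposit and a strike price. Their result allows any finite horizon and a general recall function.

Their proof treats the mechanism period by period. It establishes a revelation principle, relaxes the problem by making the search outcomes observable, derives recursions for a dynamic virtual surplus, and solves the resulting Bellman equations. It then verifies the incentives of the menu and computes its revenue.

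We work with whole strategies instead. Whatever the mechanism, a strategy gives a customer with valuation $u$ the payoff
$$uq+b-m.$$
Here $q$ is the probability that he consumes the seller's product, $b$ is his expected outside utility net of search costs, and $m$ is his expected payment. None of these three numbers depends on who plays the strategy. The seller therefore faces a static screening problem, and her revenue is the average of $\lambda(u)q+b$ less the payoff of the lowest type, where $\lambda(u)$ is the virtual valuation.

The quantity $\lambda(u)q+b$ is the payoff of a searcher who can fall back on a product worth $\lambda(u)$. An option with strike price $u-\lambda(u)$ turns the customer into exactly that searcher, so he maximizes the seller's objective by himself. It remains only to check that each type picks the option meant for him.

Section 2 reviews the literature, Section 3 sets out the model, and Section 4 states the revenue bound and the theorem. Appendix A contains all proofs.

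## 2. Literature Review

Our work is related to two streams of literature. The first concerns selling to a customer who searches. Armstrong and Zhou (2016) found the optimal mechanism for a single search opportunity, which combines buy-now discounts with deposits. Lu and Wang (2021) study a buyer who searches for a better price. Hu and Xiao (2025) treat many periods and general recall, and theirs is the only earlier proof of that case known to us. The theorem and the menu below are due to them.

The second stream concerns screening. Option menus appear in Courty and Li (2000). In the handicap auction of Eső and Szentes (2007), a buyer pays a fee to choose a price premium, which leads him to act on his virtual valuation. The menu uses the same device, and the linear contracts of Laffont and Tirole (1986) are an earlier relative. Pavan et al. (2014), Eső and Szentes (2017) and Tian (2026) develop general theories of dynamic screening, which we do not invoke.

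Each of our tools is classical. The revenue identity is that of Mussa and Rosen (1978) and Myerson (1981). Applying the envelope formula to an arbitrary set of strategies follows Milgrom and Segal (2002). Our incentive inequality is an instance of integral monotonicity (Rochet 1987, Pavan et al. 2014). The stopping argument is due to Snell (1952), and viewing the stopping value as a convex function of a fallback reward is familiar from Whittle (1980). Our contribution is to show that these tools, applied to whole strategies, give the full theorem.

## 3. Model

We follow the formulation in the appendices of Hu and Xiao (2025), and the numbers of their results refer to that document.

A seller (she) has one product, which costs her nothing, and faces one customer (he) in periods $t=0,\dots,T$. Both are risk neutral and neither discounts. The customer privately knows his valuation, or type, $u\in[0,1]$. Its distribution $F$ has a density $f$ that is positive and continuous on $(0,1)$. Write $\bar F=1-F$ and
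$$p(u)=\frac{\bar F(u)}{f(u)},\qquad \lambda(u)=u-p(u).$$
We assume an increasing failure rate, meaning that $p$ is nonincreasing, and define $p(1)$ as a limit. Then $\lambda$ is continuous and strictly increasing on $(0,1]$. Its unique zero $\underline u\in(0,1)$ is the maximizer of $u\bar F(u)$.

To enter period $t\ge1$, the customer pays a search cost $s\ge0$ and privately observes a draw $v_t$. The draws are jointly independent of $u$, though they may depend on one another. Let $v_{[t]}=(v_1,\dots,v_t)$. When he stops in period $t$, he consumes either the seller's product or an outside alternative worth $\omega_t=\omega_t(v_{[t]})$. The *recall function* $\omega_t$ is nonnegative and integrable but otherwise arbitrary, and $\omega_0=0$. We write $\vee$ and $\wedge$ for maximum and minimum.

### 3.1. The Customer's Search Problem

Consider first a customer who can take a fallback worth $x\in\mathbb R$ at any time. Set $\phi_{T+1}=-\infty$ and, for $t=T,\dots,1$,
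$$\phi_t(x,v_{[t-1]})=\mathbb E\big[x\vee\omega_t\vee\phi_{t+1}(x,v_{[t]})\,\big|\,v_{[t-1]}\big]-s. \tag{1}$$
Define
$$V(x)=x\vee0\vee\phi_1(x).$$

A *plan* consists of a stopping period $\tau\in\{0,\dots,T\}$ and an event $A$ on which the fallback is taken. Decisions in period $t$ may depend only on $v_{[t]}$ and on a random element $\zeta$ that is independent of the draws. A plan has expected payoff $xq+b$, where
$$q=\mathbb P(A),\qquad b=\mathbb E[\omega_\tau\mathbf 1_{A^c}-s\tau].$$

Let $\sigma(x)$ be the plan that, in each period $t$, takes the fallback, takes the outside alternative, or continues, according to which of $x$, $\omega_t$ and $\phi_{t+1}(x,v_{[t]})$ is largest. Ties are broken in any fixed way. Let $\xi(x)$ be the probability that $\sigma(x)$ takes the fallback.

We use the following envelope formula twice, once for the search problem and once for the mechanism.

**Lemma 1.** *Let $g$ and $q$ be real functions on an interval such that $g(y)\ge g(x)+(y-x)q(x)$ for all $x,y$. Then $q$ is nondecreasing and $g(y)-g(x)=\int_x^y q(\nu)\,d\nu$.*

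**Lemma 2.**

*(a) Every plan satisfies $xq+b\le V(x)$, with equality for $\sigma(x)$.*

*(b) The function $\xi$ is nondecreasing, and $V(y)-V(x)=\int_x^y\xi(\nu)\,d\nu$.*

*(c) If $x<0$, then $\xi(x)=0$ and $V(x)=V(0)$. If $V(x)=x$, then $V(y)=y$ for all $y\ge x$.*

We call a plan *optimal for $x$* if $xq+b=V(x)$. Without the seller, the customer's best payoff is $V(0)$.

### 3.2. The Seller's Problem

The seller commits to a mechanism in period 0. In each period that is reached, the customer first sends a report. The seller then makes a transfer, may hand over the product, and sends a message. Finally, the customer consumes the product if he holds it and wishes to, takes the outside alternative, or continues if $t<T$. The sets of reports and messages are arbitrary, and both parties may randomize. The seller may use the entire public history, but she observes neither $u$ nor the draws.

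A *strategy* specifies the customer's reports and actions as functions of his draws, the public history and his randomization. Assign a strategy to each type $u$, and let $U(u)$ and $m(u)$ be his expected payoff and expected total payment. As usual, these expectations are assumed to exist and to be measurable in $u$. The mechanism, with this assignment, is *feasible* if:

- **(IC)** each type's strategy maximizes his expected payoff among all strategies;
- **(IR)** $U(u)\ge V(0)$ for every $u$.

The seller maximizes the revenue $\Phi=\mathbb E[m(u)]$ over feasible mechanisms. These include the truthful and obedient direct mechanisms of Hu and Xiao.

Hu and Xiao also impose *interim individual rationality*: on entering any period $t\ge1$, the customer's continuation payoff must be at least $\phi_t(0,v_{[t-1]})$. We prove the bound without this constraint and show that the menu satisfies it. The menu is therefore optimal whether or not it is imposed.

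## 4. Optimal Mechanism

### 4.1. Revenue Upper Bound

**Proposition 1.** *In any mechanism, every strategy induces a plan, with the seller's product as the fallback. If the mechanism is feasible and the plan of type $u$ has parameters $(q(u),b(u))$, then*
$$\Phi=\mathbb E\big[\lambda(u)q(u)+b(u)\big]-U(0)\ \le\ \mathbb E\big[V(\lambda(u))\big]-V(0)=:\bar\Phi. \tag{2}$$
*Equality holds if $U(0)=V(0)$ and the plan of each type $u>0$ is optimal for $\lambda(u)$.*

### 4.2. The Menu of American Options

An *American option* $(D,k)$ charges a non-refundable deposit $D$ in period 0 for the right to buy the product at the strike price $k$ in any period. Facing a menu, the customer takes one option or none.

Let $\hat u$ be the smallest $u\in[\underline u,1]$ with $V(\lambda(u))=\lambda(u)$, and let $\hat u=1$ if there is none. For $w\in[\underline u,\hat u]$, define
$$D(w)=V(\lambda(w))-V(0)-\int_{\underline u}^{w}\xi(\lambda(\nu))\,d\nu. \tag{3}$$

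**Theorem 1** (Hu and Xiao 2025). *In the model of Section 3, consider the menu $\mathcal M^*=\{(D(w),p(w)):w\in[\underline u,\hat u]\}$ with the following behavior.*

*(a) A type $u<\underline u$ takes no option, searches optimally on his own, and buys nothing from the seller.*

*(b) A type $u\ge\underline u$ pays the deposit $D(u\wedge\hat u)$ for the strike price $p(u\wedge\hat u)$. If $u\le\hat u$, he follows the plan $\sigma(\lambda(u))$. If $u>\hat u$, he exercises the option in period 0.*

*This mechanism is feasible, is interim individually rational, and earns $\bar\Phi$. Hence it is optimal among all feasible mechanisms.*

To recover the original formulas, note that Hu and Xiao work in the case $\phi_1(0)\ge0$, where searching alone is worthwhile. Then $V(x)=x\vee\phi_1(x)$ and $V(0)=\phi_1(0)$. By the definition of $\hat u$ and continuity, $V=\phi_1$ on $[0,\lambda(\hat u)]$. For $x\in[0,\lambda(\hat u))$ the plan $\sigma(x)$ makes the first search, so $\xi(x)$ is their purchase probability $\xi_1(x)$. Thus
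$$D(w)=\phi_1(\lambda(w))-\phi_1(0)-\int_{\underline u}^w\xi_1(\lambda(\nu))\,d\nu,\qquad \bar\Phi=\mathbb E\big[\lambda(u)\vee\phi_1(\lambda(u))\big]-\phi_1(0),$$
which are their deposit and their optimal revenue.

### 4.3. Comparison with the Original Proof

| Task | Hu and Xiao (2025) | This paper |
|---|---|---|
| Cover all mechanisms | A revelation principle (their Lemma B2 and Proposition B2) | Every strategy induces a plan |
| Eliminate payments | A relaxed problem, with recursions for the surplus and marginal utility (their Lemma D4 and Proposition A1) | One use of Lemma 1 |
| Maximize virtual surplus | Two coupled Bellman equations (their Proposition 3) | The inequality $xq+b\le V(x)$ |
| Verify incentives | Derivatives of value, deposit and strike, by cases (their Lemmas 1 and A1) | Inequality (A.1) |
| Find the menu's revenue | A separate integration by parts | The equality case of (2) |

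## 5. Conclusion

The optimality of option menus under customer search follows from a static screening argument. Independence of the draws from the valuation makes the payoff of each strategy affine in the type, which gives the revenue bound. The increasing failure rate makes strike prices fall with the type, which gives incentive compatibility. The horizon and the recall function affect the menu only through the customer's own stopping problem. The finite-memory comparative statics and the correlated extension of Hu and Xiao are separate results, which we have not addressed.

## Appendix A. Proofs

### Proof of Lemma 1

For $x<y$, the hypothesis applied in both directions gives
$$(y-x)q(x)\le g(y)-g(x)\le(y-x)q(y).$$
So $q$ is nondecreasing, and hence Riemann integrable on $[x,y]$. Summing these inequalities over any partition of $[x,y]$ places $g(y)-g(x)$ between the lower and upper Riemann sums of $q$. □

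### Proof of Lemma 2

(a) Let $Y_t=\big(x\vee\omega_t\vee\phi_{t+1}(x,v_{[t]})\big)-st$, so that $Y_0=V(x)$. Since $\zeta$ is independent of the draws, (1) gives, for $t<T$,
$$\mathbb E[Y_{t+1}\mid\zeta,v_{[t]}]=\phi_{t+1}(x,v_{[t]})-st\le Y_t.$$
The realized payoff of a plan is at most $Y_\tau$, and the event $\{\tau>t\}$ is determined by $(\zeta,v_{[t]})$. Therefore
$$xq+b\le\mathbb E[Y_\tau]=Y_0+\sum_{t<T}\mathbb E\big[\mathbf 1_{\{\tau>t\}}(Y_{t+1}-Y_t)\big]\le V(x).$$
Both inequalities are equalities for $\sigma(x)$, which always chooses a largest of the three terms in $Y_t$.

(b) Using the plan $\sigma(x)$ when the fallback is $y$ shows that $V(y)\ge V(x)+(y-x)\xi(x)$. Now apply Lemma 1.

(c) For $x\le0$ we have $x\vee\omega_t=\omega_t$ for all $t$, so (1) gives $V(x)=V(0)$. A fallback $x<0$ is worse than $\omega_t$, so $\sigma(x)$ never takes it. If $V(x)=x$ and $y\ge x$, then (b) and $\xi\le1$ give $y\le V(y)\le V(x)+y-x=y$. □

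### Proof of Proposition 1

Fix a mechanism and a strategy, and let $\zeta$ collect the randomization of both parties. The seller responds only to the public history, so everything that happens through period $t$ is a function of $(\zeta,v_{[t]})$. The period in which the customer stops and the event that he consumes the product therefore form a plan.

Because $(\zeta,v_{[T]})$ is independent of $u$, the parameters $(q,b)$ of this plan and the expected payment $m$ are the same for every type who plays the strategy. Type $u$ obtains $uq+b-m$ from it.

Now let the mechanism be feasible. Type $y$ can copy the whole strategy of type $u$, so
$$U(y)\ge yq(u)+b(u)-m(u)=U(u)+(y-u)q(u).$$
Lemma 1 gives $U(u)=U(0)+\int_0^u q(\nu)\,d\nu$. Exchanging the order of integration,
$$\mathbb E[U(u)]=U(0)+\int_0^1q(\nu)\bar F(\nu)\,d\nu=U(0)+\mathbb E[p(u)q(u)].$$
Substituting this into $\Phi=\mathbb E[uq(u)+b(u)-U(u)]$ yields the identity in (2). The bound and its equality case follow from $U(0)\ge V(0)$ and from Lemma 2(a) with $x=\lambda(u)$. □

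### Proof of Theorem 1

For $u\in[0,1]$, let
$$W(u)=V(0)+\int_0^u\xi(\lambda(\nu))\,d\nu.$$
The integrand vanishes below $\underline u$ by Lemma 2(c), so (3) reads $D(w)=V(\lambda(w))-W(w)$.

*Step 1: No strategy gives type $u$ more than $W(u)$.* With no option he obtains at most $V(0)\le W(u)$. With option $w$, he must pay $p(w)\ge0$ to consume the product, so he obtains at most $(u-p(w))q+b-D(w)$. By Lemma 2(a) and (b), this is at most
$$
\begin{aligned}
V(u-p(w))-D(w)&=W(w)+\int_w^u\xi(\nu-p(w))\,d\nu\\
&\le W(w)+\int_w^u\xi(\nu-p(\nu))\,d\nu=W(u).
\end{aligned}\tag{A.1}
$$
For the inequality, recall that $\xi$ is nondecreasing and $p$ is nonincreasing. If $u\ge w$, the first integrand is at most the second. If $u<w$, both this comparison and the direction of integration are reversed. Randomizing over options only averages these bounds.

*Step 2: The stated behavior gives type $u$ exactly $W(u)$, and for $u>0$ its plan is optimal for $\lambda(u)$.*

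- Let $u<\underline u$. He follows $\sigma(x)$ for some $x<0$. By Lemma 2(c), this plan has $q=0$ and $b=V(0)$, and it is optimal for every negative fallback. His payoff is $V(0)=W(u)$.
- Let $\underline u\le u\le\hat u$. His fallback is $u-p(u)=\lambda(u)$, and he follows $\sigma(\lambda(u))$. His payoff is $V(\lambda(u))-D(u)=W(u)$.
- Let $u>\hat u$. Then $V(\lambda(\hat u))=\lambda(\hat u)$, so $V(\lambda(u))=\lambda(u)$ by Lemma 2(c), and buying at once is optimal for $\lambda(u)$. His payoff is $u-p(\hat u)-D(\hat u)=W(\hat u)+u-\hat u$. This is at least $W(u)$ because $\xi\le1$, and at most $W(u)$ by Step 1.

*Step 3: Conclusion.* Steps 1 and 2 establish (IC) with $U=W$. Since $W\ge W(0)=V(0)$, (IR) holds and binds at $u=0$. Both conditions for equality in Proposition 1 are met, so $\mathcal M^*$ earns $\bar\Phi$.

Finally, no payment is compulsory after period 0. A customer who enters period $t$ with fallback $x$ and follows $\sigma(x)$ has continuation payoff $\phi_t(x,v_{[t-1]})$, where we take $x<0$ if he holds no option. By (1), this is at least $\phi_t(0,v_{[t-1]})$, because $x\vee\omega_r\ge0\vee\omega_r$ in every period $r$. Thus $\mathcal M^*$ is interim individually rational. □
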